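\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\BR}{{\mathbb R}}
\newcommand{\BS}{{\mathbb S}}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\calJ}{{\mathcal J}}
\newcommand{\calK}{{\mathcal K}}
\newcommand{\calM}{{\mathcal M}}
\newcommand{\calX}{{\mathcal X}}
\newcommand{\irred}[1]{{\mathcal H}^{(#1)}}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\smallspace}{\vskip 2mm\noindent}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\title{Universal Covariant Models of $k$ Atoms in 3D\\ Need $\Theta(k\log k)$ Fundamental Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many models of atomic environments first sum $SO(3)$--covariant functions over the atoms and then compute only with these sums. Maennel, Unke and M\"uller showed that $6k-5$ invariants obtained in this way identify up to $k$ atoms. We prove that the number of sums cannot be linear in $k$. Approximating all continuous invariant functions requires $2k\ln k-O(k)$ of them, whatever continuous radial functions and whatever subsequent computation are used. We also show that $O(k\log k)$ polynomial sums are enough, independently of the accuracy and of the number of chemical elements. The same order is optimal for exact completeness when the atoms keep any sufficiently small positive minimal distance. Without covariance $6k+1$ sums suffice, so covariance costs exactly a logarithmic factor.
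\end{abstract}

\section*{Introduction}
Machine learning models for atomistic simulations have to turn the neighborhood of an atom into a vector of fixed size. SOAP \cite{soap}, the atomic cluster expansion \cite{ace} and their relatives do this by summing products of radial functions and spherical harmonics over the neighbors, and then combining the sums into invariants. Information can be lost at either stage. Losses at the second stage have received much attention since it was found that low body orders confuse inequivalent structures \cite{pozd}.

Maennel, Unke and M\"uller \cite{mum} call the sums \emph{fundamental features}. They prove that polynomials in them approximate every continuous covariant function, and that $6k-5$ invariant polynomials distinguish all configurations of up to $k$ atoms. This linear bound counts only the outputs. To determine a configuration at the first stage, \cite[Appendix I.1]{mum} uses all moments of degree at most $2k$, which are $\Theta(k^3)$ numbers. The harmonic moments of degree at most $k$ reduce this to $(k+1)^2$, since by Newton's identities they determine the projection of the configuration to every plane. A dimension count gives only a linear lower bound. Generic projections do reach $6k+1$ sums \cite{amir}, but they destroy the covariance on which Clebsch--Gordan operations and matrix products rely.

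This raises the question of \emph{how many covariant fundamental features a model of $k$ atoms needs}. We determine the order of this number.
\smallspace
Earlier results bound related quantities. Regular polygons are invisible to spherical harmonics of low positive degree \cite{joshi,cen}, so some large degree must occur. Hordan et al.\ \cite{hordan} use pairs of polygons to show that separating invariant polynomials need degree of order $k^2$, and they prove a matching upper bound. For point masses on a sphere, recovery from all harmonics up to a cutoff is known, with a cutoff that depends on the separation \cite{bendory,kunis} or under a genericity assumption \cite{dokmanic}. The closest precedent for our question is the theorem of Wagstaff et al.\ \cite{wagstaff} that approximating all continuous functions of $k$ unordered real numbers takes $k$ sums. None of these results gives a superlinear lower bound on the number of sums.

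\section*{Results and discussion}
We consider configurations $S$ of at most $k$ atoms in a shell $r_0\le|\vv r|\le r_1$ around the origin. Each atom has a color $\gamma$, its chemical element. A covariant first stage consists of \emph{channels}
\begin{equation}\label{eq:channels}
 \Phi_i(S)=\sum_{(\vv r,\gamma)\in S}R_i(|\vv r|,\gamma)\,Y_{l_i}(\hat{\vv r}),
 \qquad \hat{\vv r}=\vv r/|\vv r|,
\end{equation}
where $R_i$ is continuous and $Y_l$ is the vector of the $2l+1$ spherical harmonics of degree $l$. Its \emph{width} $D=\sum_i(2l_i+1)$ is the number of real sums. A model is any function of $\Phi=(\Phi_i)$. We call a list of degrees \emph{universal} if these models, with freely chosen radial functions, uniformly approximate every continuous invariant function. We describe the results informally here. The exact statements are in Appendix \ref{sec:theorems}.
\smallspace
{\bf Lower bound:}
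Theorem \ref{thm:lower} says that a universal list contains, for every $m$, roughly $k/(2m)$ or more channels with degree in $\{m,m+2,m+4,\dots\}$. The reason is that only these channels can tell a regular $m$--gon from its copy turned by $\pi/m$. There are enough atoms to place both polygons at about $k/(2m)$ radii. Because the angular pattern is always the same, each channel reports just \emph{one} number about these radii, however large its dimension. Summing over $m$ gives
\[
 D\ \ge\ 2k\ln k-O(k).
\]
For $k=50$ the exact form of the bound is $D\ge312$, which already exceeds $6k-5=295$ and $6k+1=301$. The examples are planar and use one element. No smoothness or stability of the model is assumed.
\smallspace
{\bf Matching construction:}
Theorem \ref{thm:upper} gives an explicit universal list of width $O(k\log k)$. It has $O(k/m)$ channels of degree at least $m$, so it also matches the lower bound for each $m$ separately. The list skips most degrees, and it has to: a universal list containing every degree up to its largest one has width at least $\lfloor k/2\rfloor^2$.

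The difficulty is the radial variable. Cutting the shell into thin layers reduces the problem to spheres. But the number of layers grows with the accuracy, and we do not know in advance which layers hold many atoms. We therefore mix all layers and colors in every channel. (Mixing radial and element channels is used for compression in \cite{darby}.) We choose the weights on widely separated scales, so that each layer dominates an interval of channels. Since the layers together contain only $O(k)$ atoms, one of them dominates an interval that is long compared with its own number of atoms. An algebraic argument on the sphere shows that this layer cannot go unnoticed.
\smallspace
{\bf Exact completeness:}
Suppose the atoms keep a distance of at least $\delta>0$ from each other. Then the same list of degrees, with suitable polynomial features, determines every configuration exactly. Only the radial functions depend on $\delta$. Width $\Omega(k\log k)$ is necessary as soon as $\delta\le k^{-1/2-\eta}$ for a fixed $\eta>0$. Without any minimal distance, Theorem \ref{thm:explicit} selects an explicit complete subset of the features $\sum|\vv r|^{2a}Y_l(\vv r)$ of \cite{mum}, of width $O(k\log^2k)$. Table \ref{tab:summary} collects the bounds.

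\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
requirement & lower bound & upper bound\\ \hline
universal approximation & $2k\ln k-O(k)$ & $O(k\log k)$\\
complete, distance $\delta\le k^{-1/2-\eta}$ & $4\eta\,k\ln k-O(k)$ & $O(k\log k)$\\
complete, no minimal distance & $2k\ln k-O(k)$ & $O(k\log^2k)$
\end{tabular}
\caption{Width of a covariant first stage for up to $k$ atoms ($0<\eta\le1/2$).}
\label{tab:summary}
\end{table}
\smallspace
{\bf Limitations:}
The gap in the last row remains open. The upper bounds are asymptotic: with our constants, Theorem \ref{thm:upper} improves on $(k+1)^2$ only from about $k=10^4$ on. Its weights come from a compactness argument, and we make no claim about numerical conditioning. The lower bound concerns a single summation over the neighbors. It does not apply to networks in which all pairs of neighbors exchange messages, and those can be complete with vector features alone \cite{dym}.
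\smallspace
In summary, the cubic first stage of \cite{mum} can be reduced to width $k\log k$ without losing universality, and no further.

\appendix
\bigskip
\noindent{\huge\bf Appendix}

\section*{Organization of the appendix}
{\bf A. Setting.} Configurations and covariant first stages.\\
{\bf B. General theorems.} Exact statements of Theorems 1--3.\\
{\bf C. Proof of Theorem 1.} Concentric polygons and the Borsuk--Ulam theorem.\\
{\bf D. Point masses on the sphere.} A few runs of degrees detect $t$ points.\\
{\bf E. Sharing channels between layers.} Many spheres for the cost of one.\\
{\bf F. Proof of Theorem 2.} Universality and completeness.\\
{\bf G. Proof of Theorem 3.} Explicit features on all of $\BR^3$.

\section{Setting}
Fix $0<r_0<r_1$, the shell $X=\{\vv r\in\BR^3: r_0\le|\vv r|\le r_1\}$, and a finite nonempty set $\calC$ of colors. Let $\calX_k$ be the space of multisets of at most $k$ elements of $X\times\calC$. It is the disjoint union of the compact spaces $(X\times\calC)^j/\Sigma_j$ for $j\le k$, where $\Sigma_j$ is the symmetric group. A configuration is \emph{$\delta$--separated} if any two of its atoms have distance at least $\delta$.

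Let $\irred l$ be the irreducible real representation of $SO(3)$ of dimension $2l+1$. Let $Y_l:\BR^3\to\irred l$ be the covariant map whose components are the homogeneous harmonic polynomials of degree $l$. A \emph{first stage} is a map
\[
 \Phi(S)=\sum_{(\vv r,\gamma)\in S}\phi(\vv r,\gamma),
\]
where $\phi:X\times\calC\to V$ is continuous and $SO(3)$--covariant, and $V=\bigoplus_i\irred{l_i}$ is a finite dimensional representation. Every covariant map $\BS^2\to\irred l$ is a multiple of $Y_l$ \cite[Appendix G.2]{mum}, so $\Phi$ has the form \eqref{eq:channels}, with $D=\dim V$. If $-Id$ acts on $\irred l$ by $(-1)^l$, then $\Phi$ is also $O(3)$--covariant. We call $\Phi$ \emph{polynomial} if each $\phi(\cdot,\gamma)$ is a polynomial map.

\section{General theorems}\label{sec:theorems}
For $m\ge1$ let $N_m$ be the number of indices $i$ with $l_i\ge m$ and $l_i\equiv m\pmod 2$. A channel of degree $l$ is counted in $\lfloor l/2\rfloor$ of the numbers $N_2,N_3,\dots$, and in $N_1$ exactly if $l$ is odd. Hence
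\begin{equation}\label{eq:count}
 D\ \ge\ 3N_1+4\sum_{m\ge2}N_m .
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\ge4$ and $K=\lfloor k/2\rfloor-1$.
\begin{enumerate}
\item There is a continuous $O(3)$--invariant function $F:\calX_k\to[-1,1]$ with the following property. If $\sup|F-\rho\circ\Phi|<1$ for a first stage $\Phi$ and any function $\rho:V\to\BR$, then $N_m\ge\lfloor K/m\rfloor$ for all $m\ge1$. In particular,
\[
 D\ \ge\ 4\sum_{m=1}^{K}\lfloor K/m\rfloor-K\ \ge\ 2k\ln k-O(k).
\]
\item If a first stage distinguishes all $O(3)$--inequivalent $\delta$--separated configurations in $\calX_k$, then
\[
 N_m\ \ge\ \min\Big(\Big\lfloor\frac Km\Big\rfloor,\ \Big\lfloor\frac{r_1-r_0}{2\delta}\Big\rfloor-1\Big)
 \qquad\hbox{for }1\le m\le\frac{2r_0}{\delta}.
\]
In particular, $D\ge4\eta\,k\ln k-O(k)$ if $\delta\le k^{-1/2-\eta}$ with $0<\eta\le1/2$. The implied constant depends only on $r_0$ and $r_1$.
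\end{enumerate}
\end{theorem}

\noindent
For the upper bound define, for an integer $n\ge1$,
\begin{align*}
 \calJ_n&=\{(L,j):\ L\in\{1,2,4,\dots\},\ L\le2n,\ j\in\{1,2,3,\dots\},\ jL<8n\},\\
 l(L,j)&=2L+(j\bmod 2L),\qquad\qquad
 V_n=\bigoplus_{(L,j)\in\calJ_n}\irred{l(L,j)} .
\end{align*}
Each $L$ contributes fewer than $8n/L$ channels, all of degree less than $4L$. So $\dim V_n\le64n(\log_2n+2)$, and at most $64n/m$ channels have degree at least $m$.

\begin{theorem}[Matching construction]\label{thm:upper}
Let $V=V_{8k}$, so that $D\le512k(\log_2k+5)$. The following hold for every shell and every finite set of colors.
\begin{enumerate}
\item Let $G$ be $SO(3)$ or $O(3)$, and let $W$ be a finite dimensional representation of $G$. Every continuous $G$--covariant map $F:\calX_k\to W$ is a uniform limit of maps $\rho\circ\Phi$, where $\Phi$ is a polynomial first stage with values in $V$ and $\rho:V\to W$ is a $G$--covariant polynomial.
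\item For every $\delta>0$ some polynomial first stage with values in $V$ is injective on the $\delta$--separated configurations in $\calX_k$.
\end{enumerate}
\end{theorem}

\noindent
For an integer $t\ge1$, call the powers of two $L\in[\sqrt t,2t]$ the \emph{scales of $t$}, and put
\[
 e_L(t)=\big\lfloor\min(\sqrt t,\,2t/L)\big\rfloor,\qquad
 \Lambda(t)=\bigcup_{L\ \mathrm{scale\ of}\ t}\{2L,\dots,2L+2e_L(t)-1\}.
\]
At every scale we have $1\le e_L(t)\le L$.

\begin{theorem}[Explicit complete features]\label{thm:explicit}
A multiset $S$ of at most $k$ points in $\BR^3$ is determined by $|S|$ and the sums
\[
 \sum_{\vv r\in S}|\vv r|^{2a}\,Y_l(\vv r),\qquad
 0\le a<2q,\quad l\in\Lambda(\lfloor 2k/q\rfloor),
\]
where $q$ runs through the powers of two with $1\le q\le2k$. The width of these sums is at most $64k(\log_2k+2)(\log_2k+5)$.
\end{theorem}
\noindent
With several colors, Theorem \ref{thm:explicit} is applied to each color separately.

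\section{Proof of Theorem \ref{thm:lower}}
We use one color and drop it from the notation. We need the Borsuk--Ulam theorem in the following form: a continuous odd map $\BS^{s-1}\to\BR^N$ has a zero if $N<s$.

\subsection{Concentric polygons}
Fix $m\ge1$ and put $\vv u_p=(\cos(\pi p/m),\sin(\pi p/m),0)$ for $0\le p<2m$. The even indices and the odd indices form two regular $m$--gons. Set
\[
 y_l=\sum_{p=0}^{2m-1}(-1)^p\,Y_l(\vv u_p).
\]
On the equator, $Y_l$ is a trigonometric polynomial of degree at most $l$. The sum $\sum_p(-1)^pe^{i\pi p\nu/m}$ vanishes for integers $|\nu|<m$, so $y_l=0$ for $l<m$. Shifting $p$ by $m$ replaces $\vv u_p$ by $-\vv u_p$ and gives $y_l=(-1)^{l+m}y_l$. Thus $y_{l_i}=0$ for all channels except possibly those counted by $N_m$. Collect the radial functions of the latter channels in a continuous map $R:[r_0,r_1]\to\BR^{N_m}$.

Let $1\le s\le K/m$. For tuples of radii $a=(a_1,\dots,a_s)$ and $b=(b_1,\dots,b_s)$, let $S(a,b)$ consist of
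\begin{itemize}
\item the atoms $a_j\vv u_p$ for even $p$ and $b_j\vv u_p$ for odd $p$, where $1\le j\le s$;
\item two anchor atoms $(r_1,0,0)$ and $(0,r',0)$, where the fixed radius $r'<r_1$ exceeds all $a_j$ and $b_j$.
\end{itemize}
There are $2ms+2\le k$ atoms. We have
\[
 \Phi_i(S(a,b))-\Phi_i(S(b,a))=\sum_{j=1}^s\big(R_i(a_j)-R_i(b_j)\big)\,y_{l_i},
\]
and therefore
\begin{equation}\label{eq:collision}
 \sum_{j=1}^s\big(R(a_j)-R(b_j)\big)=0\quad\Longrightarrow\quad\Phi(S(a,b))=\Phi(S(b,a)).
\end{equation}
An orthogonal map between two configurations of this kind, even for different $m$, must fix both anchors. It then fixes the equatorial plane pointwise. So two such configurations are $O(3)$--equivalent only if they are equal.

\subsection{Part 1: Approximation}
The choice of radii below follows the Hobby--Rice theorem \cite{hobby} in the proof of Pinkus \cite{pinkus}. The alternating sum of sorted values is the hard function of \cite{wagstaff}.

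Fix $r_0<r_*<r'<r_1$. For $1\le m\le K$ let $s=\lfloor K/m\rfloor$, and consider all chains
\[
 r_0=t_0\le t_1\le\dots\le t_s=r_* .
\]
Of the two numbers $t_{j-1}$ and $t_j$, let $a_j$ be the one with even index and $b_j$ the one with odd index. Both tuples are nondecreasing, and
\begin{equation}\label{eq:alternating}
 \sum_{j=1}^s(-1)^j(a_j-b_j)=\sum_{j=1}^s(t_j-t_{j-1})=r_*-r_0>0 .
\end{equation}
Let $\calK^+$ be the union of the $O(3)$--orbits of all these $S(a,b)$, for all $m$. Let $\calK^-$ be the corresponding union for the $S(b,a)$. Both sets are compact.

They are also disjoint. Indeed, a configuration as above determines $m$, through the number of directions of its non-anchor atoms, and it determines its two sorted tuples of radii. Exchanging the tuples changes the sign of \eqref{eq:alternating}. By Urysohn's lemma and averaging over $O(3)$, there is a continuous invariant $F:\calX_k\to[-1,1]$ with $F=\pm1$ on $\calK^\pm$.

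Suppose that $N_m<s$ for some $m$. For $w\in\BS^{s-1}$ put $\tau_j=r_0+(r_*-r_0)(w_1^2+\dots+w_j^2)$. The map
\[
 w\ \mapsto\ \sum_{j=1}^s\operatorname{sign}(w_j)\big(R(\tau_j)-R(\tau_{j-1})\big)
\]
is continuous and odd, so it has a zero. At this zero, discard the intervals $[\tau_{j-1},\tau_j]$ of length $0$ and merge neighboring intervals with the same sign. Then append intervals of length $0$ at $r_*$ until there are $s$ intervals again. This gives a chain with
\[
 0=\sum_{j=1}^s(-1)^j\big(R(t_j)-R(t_{j-1})\big)=\sum_{j=1}^s\big(R(a_j)-R(b_j)\big).
\]
By \eqref{eq:collision}, $\rho\circ\Phi$ takes the same value at a point of $\calK^+$ and at a point of $\calK^-$. Its error is then at least $1$, contrary to the assumption. Hence $N_m\ge\lfloor K/m\rfloor$ for all $m$, and \eqref{eq:count} gives the bound on $D$.

\subsection{Part 2: Separated atoms}
Let $s$ be the minimum in the statement, and suppose $N_m<s$. Put $r'=r_1-\delta$ and $c_j=r_0+(2j-1)\delta$. For $w\in\BS^{s-1}$ put
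\[
 a_j=c_j+\delta w_j/2,\qquad b_j=c_j-\delta w_j/2 .
\]
These radii lie in $[r_0,r_1-2\delta]$, and radii with different $j$ differ by at least $\delta$. Two atoms with the same $j$ enclose an angle of at least $\pi/m$, so their distance is at least $2r_0\sin(\pi/2m)\ge2r_0/m\ge\delta$. Thus $S(a,b)$ and $S(b,a)$ are $\delta$--separated. They are different because $w\ne0$, and so they are inequivalent.

The sum in \eqref{eq:collision} is a continuous odd function of $w$ with values in $\BR^{N_m}$. It has a zero, which contradicts the assumption on $\Phi$.

For the last assertion we may take $\delta=k^{-1/2-\eta}$, since decreasing $\delta$ only admits more configurations. Then $N_m\ge\lfloor K/m\rfloor$ for $Ck^{1/2-\eta}\le m\le ck^{1/2+\eta}$, where $c,C>0$ depend only on $r_0,r_1$. The sum of $\lfloor K/m\rfloor$ over this range is at least $\eta k\ln k-O(k)$. Now apply \eqref{eq:count}. \qed

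\section{Point masses on the sphere}\label{sec:sphere}

\subsection{Polynomials and functionals}
Let $\calA=\BR[x,y,z]/(x^2+y^2+z^2-1)$ be the ring of polynomial functions on $\BS^2$. We identify $\irred l$ with the spherical harmonics of degree $l$, so that $\calA=\bigoplus_l\irred l$ is an orthogonal decomposition in $L^2(\BS^2)$. The subspace $\calA_d=\bigoplus_{l\le d}\irred l$ of elements of degree at most $d$ has dimension $(d+1)^2$. We use two classical facts.
\begin{itemize}
\item Degrees add under multiplication, because the associated graded ring $\BR[x,y,z]/(x^2+y^2+z^2)$ is a domain.
\item $\calA$ has unique factorization. The element $1-z$ is prime, with quotient $\BR[x,y]/(x^2+y^2)$. By stereographic projection, inverting it gives the factorial ring $\BR[u,v,(1+u^2+v^2)^{-1}]$. Nagata's criterion \cite[Lemma 19.20]{eisenbud} says that a Noetherian domain is factorial if it becomes factorial when a prime element is inverted.
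\end{itemize}
Give the dual space $\calA^*$ the topology of pointwise convergence. Let $\calM_t$ be the closure of the set of real linear combinations of at most $t$ point evaluations on $\BS^2$. Then $\calM_s+\calM_t\subseteq\calM_{s+t}$. A combination of the value and a directional derivative at one point lies in $\calM_2$.

For $\sigma\in\calA^*$ define the ideal
\[
 I_\sigma=\{h\in\calA:\ \sigma(hf)=0\hbox{ for all }f\in\calA\}.
\]
If $\sigma\in\calM_t$, the bilinear form $\sigma(hf)$ has rank at most $t$, because the vanishing of minors passes to limits. So $I_\sigma$ has codimension at most $t$.

\subsection{Curves and gaps}
The first lemma says that point masses with many vanishing moments lie on a curve of low degree. It is a statement of Cayley--Bacharach type. Splitting off a common divisor, as we do here, is a classical technique for points in the plane; see \cite{davis}.

\begin{lemma}\label{lem:curve}
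Let $\sigma\in\calM_t$. Then $I_\sigma$ contains a nonzero element of degree at most $\sqrt t$. If $\sigma$ vanishes on $\calA_{2d-1}$ for some $d\ge1$, then $I_\sigma$ also contains a nonzero element of degree at most $t/d$.
\end{lemma}
\begin{proof}
The first claim follows from $\dim\calA_{\lfloor\sqrt t\rfloor}>t$. It implies the second claim if $d\le\sqrt t$. So let $d>\sqrt t$. Then $J=I_\sigma\cap\calA_d$ is nonzero. Let $h$ be the greatest common divisor of its elements, and let $e=\deg h\le d$. Since $J\subseteq h\calA_{d-e}$,
\[
 t\ \ge\ \dim\calA_d/J\ \ge\ (d+1)^2-(d+1-e)^2\ \ge\ ed .
\]
It remains to show that $h\in I_\sigma$, that is, that the functional $\tau(f)=\sigma(hf)$ is zero.

The space $J/h$ lies in $I_\tau\cap\calA_{d-e}$, and its elements have no common prime factor. If it contains a nonzero constant, we are done. Otherwise choose $0\ne p\in J/h$. For each prime factor of $p$, its multiples in $J/h$ form a proper subspace. Choose $q\in J/h$ outside these finitely many subspaces. Then $p$ and $q$ are coprime, and their degrees $a,b$ lie in $[1,d-e]$. We claim that
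\begin{equation}\label{eq:span}
 \calA=\calA_{a+b-1}+(p,q).
\end{equation}
This finishes the proof: $\tau$ vanishes on the ideal $(p,q)$, and it vanishes on $\calA_{a+b-1}$ because $a+b-1+e\le2d-1$.

To prove \eqref{eq:span}, consider the graded domain $E=\BR[x,y,z,w]/(x^2+y^2+z^2-w^2)$. Setting $w=1$ identifies $E_j$ with $\calA_j$. Let $P\in E_a$ and $Q\in E_b$ correspond to $p$ and $q$. If $f\in\calA_j$ and $p$ divides $qf$, then $f\in p\calA_{j-a}$. Hence $P,Q$ is a regular sequence. So $\bar E=E/(P,Q)$ is a one-dimensional complete intersection, with Hilbert series
\[
 \frac{(1+T)(1+\dots+T^{a-1})(1+\dots+T^{b-1})}{1-T}.
\]
In particular $\dim\bar E_j$ is constant for $j\ge a+b-1$. Complete intersections are Cohen--Macaulay \cite[Chapter 18]{eisenbud} and $\BR$ is infinite, so some linear form $\lambda$ is a nonzerodivisor on $\bar E$. It follows that $\bar E_{j+1}=\lambda\bar E_j$ for these $j$. The images $B_j$ of $\calA_j$ in $\calA/(p,q)$ therefore satisfy $B_j\subseteq B_{j+1}=\lambda B_j$. Comparing dimensions gives $B_j=B_{j+1}$ for all $j\ge a+b-1$, which is \eqref{eq:span}.
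\end{proof}

\begin{lemma}\label{lem:gap}
Suppose $I_\sigma$ contains a nonzero element of degree at most $e$, and $\sigma$ vanishes on $\irred l$ for $l_0<l\le l_0+2e$. Then $\sigma$ vanishes on $\calA_{l_0}$.
\end{lemma}
\begin{proof}
Let $0\ne h\in I_\sigma$ have degree $e'\le e$. If the claim fails, take the largest $l\le l_0$ for which $\sigma$ is nonzero on $\irred l$. On that space $\sigma=\langle u,\cdot\rangle$ with $0\ne u\in\irred l$.

Let $f\in\irred{l+e'}$. Then $hf$ is orthogonal to $\calA_{l-1}$, because $h\calA_{l-1}\subseteq\calA_{l+e'-1}$. Also $hf\in\calA_{l_0+2e}$. So only the component of degree $l$ contributes to $\sigma(hf)$, and
\[
 0=\sigma(hf)=\langle u,hf\rangle=\langle hu,f\rangle .
\]
Thus $hu$ has no component of degree $l+e'$. This is impossible because degrees add.
\end{proof}

\begin{proposition}\label{prop:runs}
Let $t\ge1$ and $\sigma\in\calM_t$. Suppose that for every scale $L$ of $t$ there are $2e_L(t)$ consecutive degrees $l\ge2L$ such that $\sigma$ vanishes on these $\irred l$. Then $\sigma=0$.
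\end{proposition}
\begin{proof}
We show by induction over the scales that $I_\sigma$ contains a nonzero element of degree at most $e_L(t)$. The smallest scale satisfies $L<2\sqrt t$, so there $e_L(t)=\lfloor\sqrt t\rfloor$ and Lemma \ref{lem:curve} applies.

Assume the claim for a scale $L$. By Lemma \ref{lem:gap}, $\sigma$ vanishes on $\calA_{2L-1}$. By Lemma \ref{lem:curve}, $I_\sigma$ then contains a nonzero element of degree at most $\min(\sqrt t,t/L)$. This is the claim for $2L$. The largest scale satisfies $L>t$, so the last element obtained is a nonzero constant, and $\sigma=0$.
\end{proof}

\section{Sharing channels between layers}
Fix $n\ge1$. For $\sigma\in\calA^*$ put $\|\sigma\|=\max_{0\le a,b,c<n}|\sigma(x^ay^bz^c)|$.

\begin{lemma}\label{lem:compact}
For each $f\in\calA$ there is a constant $C_f$ with $|\sigma(f)|\le C_f\|\sigma\|$ for all $\sigma\in\calM_n$. For $t\le n$, every sequence in $\calM_t$ with $\|\cdot\|=1$ has a subsequence converging to some $\sigma\in\calM_t$ with $\|\sigma\|=1$.
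\end{lemma}
\begin{proof}
Any $n$ points of $\BS^2$ are common zeros of three monic polynomials $p_1(x),p_2(y),p_3(z)$ of degree $n$ with all roots in $[-1,1]$. Divide a polynomial representing $f$ by these. The remainder agrees with $f$ at the points and has all exponents below $n$. Its coefficients are bounded in terms of $f$ and $n$. This proves the inequality for combinations of point evaluations, and it passes to the closure. The second claim follows by a diagonal argument over a countable basis of $\calA$.
\end{proof}

\noindent
The next proposition is the main step of the construction. Its list of degrees depends neither on the number $B$ of functionals nor on how the points are distributed among them.

\begin{proposition}\label{prop:share}
For all $n,B\ge1$ there is an $\epsilon>0$ with the following property. Let $\sigma^b\in\calM_{t_b}$ for $b=1,\dots,B$, where $\sum_bt_b\le n$. If
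\begin{equation}\label{eq:mix}
 \sum_{b=1}^B\epsilon^{\,bjL}\,\sigma^b\quad\hbox{vanishes on }\irred{l(L,j)}
 \qquad\hbox{for every }(L,j)\in\calJ_n,
\end{equation}
then all $\sigma^b$ are zero.
\end{proposition}
\begin{proof}
Otherwise there are numbers $\epsilon_\nu\to0$ in $(0,1)$ and nonzero tuples $(\sigma_\nu^b)_b$ that satisfy \eqref{eq:mix} for $\epsilon_\nu$. By Lemma \ref{lem:compact} we can scale each tuple so that $\max_b\|\sigma_\nu^b\|=1$. Write
\[
 \|\sigma_\nu^b\|=\epsilon_\nu^{\,v_{b,\nu}},\qquad v_{b,\nu}\in[0,\infty].
\]
After passing to a subsequence, the $t_b$ do not depend on $\nu$, and $v_{b,\nu}\to v_b\in[0,\infty]$ for each $b$. We have $\min_bv_b=0$.
\smallspace
{\bf Choosing a layer.}
For each $b$ with $v_b<\infty$ let
\[
 T_b=\{\theta\in(0,8n):\ v_b+b\theta<v_c+c\theta\ \hbox{ for all }c\ne b\}.
\]
These sets are disjoint open intervals, possibly empty. The lines $\theta\mapsto v_b+b\theta$ have different slopes, so the $T_b$ cover $(0,8n)$ up to finitely many points. Their lengths therefore add up to $8n\ge\sum_b8t_b$. Hence some nonempty $T_b$ has length at least $8t_b$.

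Fix this $b$ and put $t=t_b$. Since $v_b<\infty$, we have $\sigma_\nu^b\ne0$ for large $\nu$, and in particular $t\ge1$. By Lemma \ref{lem:compact} we may assume that $\sigma_\nu^b/\|\sigma_\nu^b\|$ converges to some $\sigma\in\calM_t$ with $\|\sigma\|=1$.
\smallspace
{\bf The other layers drop out.}
Let $(L,j)\in\calJ_n$ with $\theta=jL\in T_b$, and let $f\in\irred{l(L,j)}$. Evaluate \eqref{eq:mix} at $f$ and divide by $\epsilon_\nu^{b\theta}\|\sigma_\nu^b\|$. The term with index $b$ tends to $\sigma(f)$. A term with index $c\ne b$ has absolute value at most
\[
 C_f\,\epsilon_\nu^{\,(v_{c,\nu}+c\theta)-(v_{b,\nu}+b\theta)} ,
\]
which tends to $0$ by the definition of $T_b$. So $\sigma$ vanishes on $\irred{l(L,j)}$.
\smallspace
{\bf Counting degrees.}
Let $L$ be a scale of $t$, so that $L\le2n$, and put $e=e_L(t)$. The integers $j$ with $jL\in T_b$ are consecutive, and there are at least $8t/L-1\ge4e-1$ of them. Cut this sequence before each multiple of $2L$. On each piece the degrees $l(L,j)$ are consecutive and at least $2L$. If there are at most two pieces, one of them has length at least $2e$. If there are more, one of them has length $2L\ge2e$.

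Proposition \ref{prop:runs} now gives $\sigma=0$, which contradicts $\|\sigma\|=1$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

\subsection{The radial functions}
Given $\delta>0$, choose finitely many smooth functions $\psi_c\ge0$ on $\BR$ whose sum is $1$ on $[r_0,r_1]$. Choose them so that each support is an interval of length less than $\delta$, and no point lies in more than two supports. Enumerate as $w_1,\dots,w_B$ all functions
\[
 (r,\gamma)\ \mapsto\ \mathbf 1_{\gamma=\gamma'}\;r^p\,\psi_c(r),
\]
where $\gamma'\in\calC$, $p\in\{0,1\}$ and $c$ is arbitrary. Each atom lies in the support of at most four of them. For $S\in\calX_k$ and $f\in\calA$ put
\[
 \sigma_S^b(f)=\sum_{(\vv r,\gamma)\in S}w_b(|\vv r|,\gamma)\,f(\hat{\vv r}).
\]
Take $\epsilon$ from Proposition \ref{prop:share} for this $B$ and $n=8k$. Let $\Phi^\delta$ be the first stage with values in $V_{8k}$ and radial functions
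\[
 R_{L,j}=\sum_{b=1}^B\epsilon^{\,bjL}\,w_b .
\]
For $S,S'\in\calX_k$ we have $\sigma_S^b-\sigma_{S'}^b\in\calM_{t_b}$, where $t_b$ counts the atoms of $S$ and of $S'$ in the support of $w_b$. Since $\sum_bt_b\le8k$, Proposition \ref{prop:share} gives
\begin{equation}\label{eq:layers}
 \Phi^\delta(S)=\Phi^\delta(S')\quad\Longrightarrow\quad\sigma_S^b=\sigma_{S'}^b\ \hbox{ for all }b .
\end{equation}
This holds for all configurations, separated or not.

\subsection{Part 1: Approximation}
Fix a $G$--invariant norm on $W$ and a tolerance $\alpha>0$. Let $Z$ be the compact set of pairs $(S,S')$ with $|F(S)-F(S')|\ge\alpha$. We claim that for small $\delta$ the map $\Phi^\delta$ distinguishes every pair in $Z$.

If not, there are $\delta_\nu\to0$ and pairs $(S_\nu,S'_\nu)\in Z$ that are not distinguished by $\Phi^{\delta_\nu}$. We may assume that they converge to a pair $(S,S')\in Z$. Let $\chi$ be continuous on $[r_0,r_1]\times\calC$, and let $f\in\calA$. As $\delta_\nu\to0$, the function $\chi$ is uniformly approximated by linear combinations of the corresponding $w_b$. So \eqref{eq:layers} shows in the limit that $\chi(|\vv r|,\gamma)f(\hat{\vv r})$ has the same sum over $S$ and over $S'$. By the Stone--Weierstrass theorem $S=S'$, which is impossible for a pair in $Z$.

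Fix such a small $\delta$. By compactness, $|\Phi^\delta(S)-\Phi^\delta(S')|\ge2\kappa$ on $Z$ for some $\kappa>0$. Approximate each radial function of a channel of degree $l$, for each color, uniformly on $[r_0,r_1]$ by a function $r^lP(r^2)$ with $P$ a polynomial. Since $|\vv r|^lY_l(\hat{\vv r})=Y_l(\vv r)$, this gives a polynomial first stage $\Phi$ with $|\Phi(S)-\Phi(S')|\ge\kappa$ on $Z$.

Cover $\Phi(\calX_k)$ by finitely many open balls of radius $\kappa$ with centers $\Phi(S_i)$, and take a subordinate partition of unity $(\beta_i)$. If $\beta_i(\Phi(S))>0$, then $(S,S_i)\notin Z$. Hence $\rho_0=\sum_i\beta_iF(S_i)$ satisfies $|F-\rho_0\circ\Phi|\le\alpha$. Approximate $\rho_0$ within $\alpha$ on $\Phi(\calX_k)$ by a polynomial $\rho_1$, and put $\rho(v)=\int_Gg^{-1}\rho_1(gv)\,dg$. This is a $G$--covariant polynomial. Since $F$ and $\Phi$ are covariant, $|F-\rho\circ\Phi|\le2\alpha$.

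\subsection{Part 2: Separated atoms}
{\bf $\Phi^\delta$ is injective.}
Let $S,S'$ be $\delta$--separated with $\Phi^\delta(S)=\Phi^\delta(S')$. By \eqref{eq:layers}, the finitely supported measures $\sigma_S^b$ and $\sigma_{S'}^b$ agree for all $b$. Take $(\vv r,\gamma)\in S$ and an index $c$ with $\psi_c(|\vv r|)>0$. On the ray through $\vv r$, each configuration has at most one atom with radius in the support of $\psi_c$. The two measures belonging to $\gamma$ and $c$ have masses $\psi_c(|\vv r|)$ and $|\vv r|\psi_c(|\vv r|)$ at $\hat{\vv r}$. So $S'$ has an atom of color $\gamma$ on this ray, and the quotient of the masses shows that its radius is $|\vv r|$. By symmetry, $S=S'$.
\smallspace
{\bf Its differential is injective.}
Move the atoms $(\vv r_i,\gamma_i)$ of a $\delta$--separated configuration, with velocities $\dot s_i$ for their radii $s_i=|\vv r_i|$ and $\xi_i$ for their directions. The derivative of $\sigma_S^b$ is
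\[
 f\ \mapsto\ \sum_i\Big(w_b'(s_i,\gamma_i)\,\dot s_i\,f(\hat{\vv r}_i)+w_b(s_i,\gamma_i)\,df_{\hat{\vv r}_i}(\xi_i)\Big).
\]
It lies in $\calM_{t_b}$, where $t_b$ is now twice the number of atoms in the support of $w_b$. Again $\sum_bt_b\le8k$. If the derivative of $\Phi^\delta$ is zero, then all these functionals vanish by Proposition \ref{prop:share}.

The atoms in the support of one $w_b$ have distinct directions, and polynomials can have arbitrary values and differentials at finitely many points of $\BS^2$. So $w_b'(s_i,\gamma_i)\dot s_i=0$ and $w_b(s_i,\gamma_i)\xi_i=0$ for all $b$ and $i$. Choose $c$ with $\psi_c(s_i)>0$. Then $\xi_i=0$. Moreover $\psi_c'(s_i)\dot s_i=0$ and $(\psi_c(s_i)+s_i\psi_c'(s_i))\dot s_i=0$, which gives $\dot s_i=0$.
\smallspace
{\bf Passing to polynomials.}
The functions $r^lP(r^2)$ are dense in $C^1[r_0/2,r_1]$. So there are polynomial first stages $\Phi_\nu$ that converge to $\Phi^\delta$ in $C^1$, for atoms with radii in this larger interval. Suppose that for infinitely many $\nu$ there are $\delta$--separated $S_\nu\ne S'_\nu$ in $\calX_k$ with $\Phi_\nu(S_\nu)=\Phi_\nu(S'_\nu)$.

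Along a subsequence both converge to $\delta$--separated configurations. The limits are equal, because $\Phi^\delta$ is injective. Number the atoms so that $S_\nu$ and $S'_\nu$ converge to the same tuple, with matching colors. Along a further subsequence, the normalized differences of the position tuples converge to a unit vector. By the $C^1$ convergence, the differential of $\Phi^\delta$ annihilates this vector, a contradiction. So $\Phi_\nu$ has the required property for large $\nu$. \qed

\section{Proof of Theorem \ref{thm:explicit}}
Put $n=2k$. Suppose that $S$ and $S'$ give the same features. Let $\mu$ be the difference of their counting measures, restricted to $\BR^3\setminus\{0\}$, and assume $\mu\ne0$. Its support has at most $n$ points, with distinct radii $a_1,\dots,a_s$. Let $\mu_j\ne0$ be the part of $\mu$ at radius $a_j$, regarded as a functional on $\calA$.

Choose the power of two $q$ with $q\le s<2q$, and put $t=\lfloor n/q\rfloor$. For $l\in\Lambda(t)$ and $f\in\irred l$ we have
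\[
 \sum_{j=1}^s(a_j^2)^a\,a_j^l\,\mu_j(f)=0\qquad\hbox{for }a=0,\dots,s-1 .
\]
The Vandermonde matrix of the $a_j^2$ is invertible, so $\mu_j(f)=0$ for every $j$. Some $\mu_j$ has at most $n/s\le n/q$ points in its support, and so lies in $\calM_t$. By Proposition \ref{prop:runs} it is zero, a contradiction. Thus $S$ and $S'$ agree away from the origin, and $|S|=|S'|$ gives $S=S'$.

It remains to bound the width. A number $t$ has at most $\frac12\log_2t+2$ scales. The scale $L$ contributes at most $4t/L$ degrees to $\Lambda(t)$, each with $2l+1<8L$. Hence
\[
 \sum_{l\in\Lambda(t)}(2l+1)\ \le\ 16\,t\,(\log_2t+4).
\]
Each of the at most $\log_2n+1$ values of $q$ therefore contributes width at most $32n(\log_2n+4)$. Substituting $n=2k$ gives the stated bound. \qed

\begin{thebibliography}{99}
\bibitem{amir} T. Amir, S. J. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}, 2023.
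\bibitem{soap} A. P. Bart\'ok, R. Kondor, G. Cs\'anyi. On representing chemical environments. \emph{Phys. Rev. B} 87, 184115, 2013.
\bibitem{bendory} T. Bendory, S. Dekel, A. Feuer. Exact recovery of Dirac ensembles from the projection onto spaces of spherical harmonics. arXiv:1412.3284.
\bibitem{cen} J. Cen et al. Are high-degree representations really unnecessary in equivariant graph neural networks? \emph{NeurIPS}, 2024.
\bibitem{darby} J. P. Darby et al. Tensor-reduced atomic density representations. \emph{Phys. Rev. Lett.} 131, 028001, 2023.
\bibitem{davis} E. D. Davis. 0-dimensional subschemes of $\mathbb P^2$: new application of Castelnuovo's function. \emph{Ann. Univ. Ferrara} 32, 93--107, 1986.
\bibitem{dokmanic} I. Dokmani\'c, Y. M. Lu. Sampling sparse signals on the sphere: algorithms and applications. arXiv:1502.07577.
\bibitem{ace} R. Drautz. Atomic cluster expansion for accurate and transferable interatomic potentials. \emph{Phys. Rev. B} 99, 014104, 2019.
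\bibitem{dym} N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384.
\bibitem{eisenbud} D. Eisenbud. \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.
\bibitem{hobby} C. R. Hobby, J. R. Rice. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.} 16, 665--670, 1965.
\bibitem{hordan} S. Hordan, H. Derksen, M. Petrache, N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612.
\bibitem{joshi} C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen, P. Li\`o. On the expressive power of geometric graph neural networks. \emph{ICML}, 2023.
\bibitem{kunis} S. Kunis, H. M. M\"oller, U. von der Ohe. Prony's method on the sphere. arXiv:1603.02020.
\bibitem{mum} H. Maennel, O. T. Unke, K.-R. M\"uller. Complete and efficient covariants for 3D point configurations with application to learning molecular quantum properties. arXiv:2409.02730.
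\bibitem{pinkus} A. Pinkus. A simple proof of the Hobby--Rice theorem. \emph{Proc. Amer. Math. Soc.} 60, 82--84, 1976.
\bibitem{pozd} S. N. Pozdnyakov et al. Incompleteness of atomic structure representations. \emph{Phys. Rev. Lett.} 125, 166001, 2020.
\bibitem{wagstaff} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, I. Posner. Universal approximation of functions on sets. \emph{J. Mach. Learn. Res.} 23, 2022.
\end{thebibliography}

\end{document}
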